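# Payoff Ties Can Defeat Fictitious Play with Inertia and Fading Memory in Extensive-Form Games with Identical Interests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fictitious play with inertia and fading memory in repeated extensive-form games with a common payoff, where beliefs are updated only along the realized play-path. Castiglione and Arslan proved that the play-path settles almost surely if the terminal payoffs are pairwise distinct. We show that this hypothesis cannot be removed. In a three-player game with eight terminal nodes, play almost surely never settles from any fully mixed initial belief. We then show that convergence of the beliefs to the equilibrium set can fail as well, at the cost of almost the entire payoff. For every $\varepsilon\in(0,1/2]$, we construct a game with common payoffs in $[0,1]$ in which every Nash equilibrium pays $1$, yet the long-run average payoff is almost surely at most $\varepsilon$. This holds for all fully mixed initial beliefs, all tie-breaking rules, and all inertia and memory parameters in $[\varepsilon,1-\varepsilon]$. The number of players depends on $\varepsilon$.

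## I. INTRODUCTION

In *fictitious play (FP)* [1], [2], each player best replies to the frequencies of past moves. These frequencies approach the set of Nash equilibria in normal-form games with identical interests [3], but can cycle in other games [4]–[6]. Even with identical interests, players who switch simultaneously can miscoordinate forever while their beliefs converge [7]. The standard remedy is inertia, often combined with limited or fading memory, which makes the play itself converge in broad classes of normal-form games [8]–[10].

In an extensive-form game, moves off the play-path are not observed. The reference [11] studies the consequences of this for learning, and [12] studies FP as a form of preplay reasoning.

The reference [13], by Castiglione and Arslan, is the closest to this paper. Its Theorem 2 shows that FP with inertia and fading memory almost surely settles on one play-path in identical-interest games with pairwise distinct terminal payoffs. The beliefs then converge to a profile that no change at a single information set can improve. Distinctness fails whenever two paths lead to the same outcome, as with costless messages, so it is natural to ask how much of the conclusion survives without it.

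The negative results known to us do not answer this question. The lower bounds for potential games in [14], [15] concern long transients of classical FP, whose beliefs do eventually approach equilibrium. The example in [7] has no inertia, and its beliefs converge. The example in [16] depends on the tie-breaking rule and does not have identical interests.

We prove two main results, both for fully mixed initial beliefs. The first is a three-player win-or-lose game in which the play-path almost surely never settles, for any values of the parameters.

The second shows that ties can destroy nearly all of the payoff. For each $\varepsilon\in(0,1/2]$, we give a game with common payoffs in $[0,1]$ whose equilibria all pay $1$. For parameters in $[\varepsilon,1-\varepsilon]$, the long-run averages of both the realized and the believed payoff are almost surely at most $\varepsilon$. We also show that, in every identical-interest game, all optimality gaps are small in a positive fraction of the rounds. Consequently, the bound $\varepsilon$ cannot be replaced by zero.

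Section II describes the model. Sections III and IV contain the two constructions, and Section V concludes.

## II. SETUP

### A. Stage Game

We use the model of [13]. The stage game is finite, has perfect recall, and has no moves by nature. Let $H$ be its set of information sets, $A^h$ the set of moves at $h\in H$, and $Z$ the set of terminal nodes. All players have the payoff $u:Z\to[0,1]$.

A profile $f$ assigns a distribution $f(\cdot|h)$ on $A^h$ to each $h$. It is *fully mixed* if every move has positive probability. We write $P_f$ and $E_f$ for probability and expectation when moves are drawn independently from $f$, and put $u(f)=E_f[u]$. The profile $(a,f^{-h})$ plays $a$ at $h$ and agrees with $f$ elsewhere. The best replies and the optimality gap at $h$ are
$$BR^h(f)=\arg\max_{a\in A^h}u(a,f^{-h}),\qquad V_f(h)=\max_{a\in A^h}u(a,f^{-h})-u(f).$$

Let $\mathcal E$ be the set of Nash equilibria. In both of our examples no player moves twice on a path. For such games, $f\in\mathcal E$ if and only if all gaps vanish.

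### B. Repeated Game and Fictitious Play

Fix a memory parameter $\rho\in(0,1)$ and inertia parameters $\alpha^h\in(0,1)$, and put $\lambda=1-\rho$. The process starts from a belief $f_1$ and a pure profile $a_1$.

In each round $t\ge2$, each $h$ is *asleep* with probability $\alpha^h$ and *awake* otherwise, independently across rounds and information sets. If $h$ is reached and awake, then $a_t^h\in BR^h(f_t)$. Otherwise $a_t^h=a_{t-1}^h$. The profile $a_t$ leads to a terminal node $z_t$, and
$$f_{t+1}(a|h)=\begin{cases}\lambda f_t(a|h)+\rho\,\mathbf 1[a=a_t^h]&\text{if $h$ is reached in round $t$,}\\ f_t(a|h)&\text{otherwise.}\end{cases}\tag{1}$$
We say that $h$ *plays* $a$ in round $t$ if it is reached and $a_t^h=a$.

The choice among best replies may follow any rule that depends only on earlier rounds. This includes the process of [13], which keeps the previous move whenever it is a best reply. If $f_1$ is fully mixed, so is every $f_t$. Some condition on $f_1$ is needed for our negative results, since the process of [13] never leaves a pure equilibrium $f_1=a_1$.

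Let $\mathcal F_t$ denote the history through round $t$. The upper and lower *densities* of a set of rounds are the limit superior and limit inferior of its proportion in $[1,t]$. We use the martingale strong law [17] in the following form: if $(\xi_i)$ is adapted to $(\mathcal G_i)$ and has bounded second moments, then
$$\frac1m\sum_{i\le m}\big(\xi_i-E[\xi_i\mid\mathcal G_{i-1}]\big)\to0\quad\text{almost surely.}$$

## III. NONCONVERGENCE OF THE PLAY-PATHS

In the game $G_0$, players 1 and 2 simultaneously choose bits $x$ and $y$. Player 3 observes only $x+y \bmod 2$, so he has two information sets $h_0,h_1$. He then chooses a bit $c$. The common payoff is $u=1-yc$.

**Theorem 1.** *In $G_0$, for all parameters, all $a_1$ and every fully mixed $f_1$, player 1 almost surely changes his move infinitely often. Hence neither $z_t$ nor $f_t$ converges.*

*Proof:* We have
$$u(f)=1-P_f[y=1]\big(P_f[x=0]f(1|h_1)+P_f[x=1]f(1|h_0)\big).$$
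At a fully mixed belief, $0$ is therefore the only best reply of player 2, and of player 3 at either information set. Almost surely, every information set is awake infinitely often. Assume this event, so that $y_t=0$ eventually.

Suppose that $x_t=k$ for all large $t$. Then $h_k$ is reached in every late round and $h_{1-k}$ in none. Thus $f_t(1|h_k)\to0$, while $f_t(1|h_{1-k})$ is eventually a positive constant. This makes $1-k$ the only best reply of player 1 in every late round, a contradiction.

Finally, by (1), convergence of $f_t$ would imply convergence of $x_t$. ∎

**Remark 1.** In $G_0$ we have $u(f_t)\to1$, so the beliefs still approach $\mathcal E$ and the switching costs nothing. The useful feature of the example is that a move with no effect on the realized payoff decides which beliefs get updated. The next construction builds a clock from this effect.

## IV. PERSISTENT LOSS UNDER INERTIA AND FADING MEMORY

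**Theorem 2.** *For every $\varepsilon\in(0,1/2]$ there is a game $G_\varepsilon$, with common payoffs in $[0,1]$ and one information set per player, with the following properties.*

1. *Every Nash equilibrium has expected payoff $1$.*
2. *If $\rho$ and all $\alpha^h$ lie in $[\varepsilon,1-\varepsilon]$ and $f_1$ is fully mixed, then for every $a_1$ and every tie-breaking rule, almost surely,*
$$\limsup_{t\to\infty}\frac1t\sum_{s\le t}u(z_s)\le\varepsilon,\qquad \limsup_{t\to\infty}\frac1t\sum_{s\le t}u(f_s)\le\varepsilon .$$
*In particular, $f_t$ does not converge to $\mathcal E$.*

The idea is as follows. A crowd of workers can each take an action that is harmless unless many take it together. A clock alternately discourages and encourages this action, through payoffs off the play-path. The encouragement weakens as the beliefs approach an equilibrium, but the perceived risk of a joint move vanishes faster. Eventually all workers want to act at once, which sets off a costly alarm. The alarm also restores the beliefs behind the encouragement, so the episode recurs at a positive rate.

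We now define the game and establish five lemmas, from which the theorem will follow.

### A. The Game

Put $d=31$, $\Gamma=4000$ and $\pi=\Gamma^{-5}$. Choose a positive integer $T$ with $11(1-\varepsilon)^T\le\pi/3$, and set
$$\beta=\frac\varepsilon8,\quad \delta=\frac\beta{20},\quad \theta=\frac{\varepsilon^{2T}}2,\quad \kappa=\frac\theta8,\quad B=\Big\lceil\frac2\varepsilon\ln\frac{2^d}\beta\Big\rceil .$$
An integer $J\ge T$ will be fixed at the end of the proof. Given $J$, choose $n\ge d$ so that
$$\Pr[\mathrm{Binomial}(n,\varepsilon^{J+1})>B]\ge1-\pi/3.\tag{2}$$
Throughout the proof, a *constant* depends only on $\varepsilon$. In particular, it does not depend on $J$, $n$ or the initial conditions.

The players are:

- $n$ *workers*, who choose bits $b_i$, with $S=\sum_i b_i$;
- the *alarm* and the *gate*, who choose bits $w$ and $y$;
- the *clock*, who chooses $x\in\mathbb Z_3$;
- nine *counters*, who choose bits $c_{k,j}$, for $k\in\mathbb Z_3$ and $j\in\{1,2,3\}$.

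We call the gate and the counters the ten *registers*.

The workers, alarm, gate and clock move first, without observing one another. If $y=1$, all nine counters then move. If $y=0$ and $x=k$, only
$$c_{k,1},\ c_{k,2},\ c_{k+1,1},\ c_{k+1,2},\ c_{k+1,3}$$
move. The counters move in a fixed order, and each learns only that he is called to move.

Let $m_0=c_{0,1}c_{0,2}c_{0,3}$, and let $m_k=\frac12c_{k,1}c_{k,2}c_{k,3}$ for $k=1,2$. Put
$$g(S)=\mathbf 1[S\ge d]\,(1-2^{-S}),\qquad \Psi=-m_x+\beta m_0(\mathbf 1[x=0]-\theta)\,\mathbf 1[S\ge1].$$
The common payoff is
$$\begin{aligned}u={}&(1-2\beta)(1-w)\mathbf 1[S<d]+\beta\big(2+w-g(S)\big)\\&+\delta y\Big[(w-\theta)\Big(1+\sum_{k,j}c_{k,j}\Big)+\kappa\Psi\Big].\end{aligned}\tag{3}$$
The last term is zero when $y=0$, so (3) is defined at every terminal node. Moreover, $u(f)$ is the expectation of (3) with all variables drawn independently.

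Since $|\Psi|\le2$, the last term has absolute value less than $\beta$, and it is nonpositive when $w=0$. Hence $u\in[0,1]$, and
$$w=1\ \Longrightarrow\ u\le4\beta=\varepsilon/2.\tag{4}$$

For a profile $f$, write
$$W=P_f[w=1],\quad Y=P_f[y=1],\quad X=P_f[x=0],\quad M_k=E_f[m_k],\quad \mu=E_f[S].$$
Let $S^{-i}=S-b_i$ and $Q=1+\sum E_f[c_{k,j}]\in[1,10]$. The advantages of move $1$ over move $0$ for the alarm, the gate, a counter $c$ and worker $i$ are
$$\begin{aligned}
D_w&=\beta-(1-2\beta)P_f[S<d]+\delta YQ,\\
D_y&=\delta\big[(W-\theta)Q+\kappa E_f[\Psi]\big],\\
D_c&=\delta Y\big[W-\theta+\kappa\psi_c\big],\qquad\text{for some }|\psi_c|\le2,\\
D_i&=\delta\kappa\beta\,YM_0(X-\theta)P_f[S^{-i}=0]-r_i,
\end{aligned}\tag{5}$$
where
$$r_i=(1-2\beta)(1-W)P_f[S^{-i}=d-1]+\beta E_f\big[g(S^{-i}+1)-g(S^{-i})\big].$$
The risk $r_i$ is positive whenever $P_f[S^{-i}\ge d-1]>0$. It also satisfies
$$\tfrac\beta2\,P_f[S^{-i}=0]\,P_f[S^{-i}\ge d-1]\le r_i\le\mu^{d-1}.\tag{6}$$
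To see this, let $\Sigma$ be the sum of $\prod_{j\in A}P_f[b_j=1]$ over all sets $A$ of $d-1$ workers other than $i$. Then
$$P_f[S^{-i}\ge d-1]\le\Sigma\le\mu^{d-1},\qquad P_f[S^{-i}=d-1]\ge P_f[S^{-i}=0]\,\Sigma.$$
Combining these with $\frac\beta2P_f[S^{-i}=d-1]\le r_i\le P_f[S^{-i}\ge d-1]$ gives (6).

**Lemma 1.** *Every $f\in\mathcal E$ has $u(f)=1$.*

*Proof:* Suppose that $P_f[S\ge d]>0$, and take a worker $i$ with $P_f[b_i=1]>0$. Then $r_i>0$ and $D_i\ge0$, so $Y>0$ and $P_f[S^{-i}=0]>0$.

Since $Y>0$, we have $D_y\ge0$, which forces $W>0$. Hence $D_w\ge0$, which gives $P_f[S<d]\le1/2$. By (6),
$$r_i\ge\tfrac\beta4P_f[S^{-i}=0]>\delta\kappa\beta P_f[S^{-i}=0],$$
contradicting $D_i\ge0$.

Thus $P_f[S<d]=1$. Now (5) gives $W=0$, and then $Y=0$. By (3), $u(f)=1$. ∎

### B. Best Replies Along the Process

From now on, assume the hypotheses of part 2 of the theorem. The quantities $W_t,X_t,\mu_t$ refer to the belief $f_t$, and $w_t,x_t,S_t$ refer to the moves in round $t$.

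Define the *scores* $s_t(k)=\log_\lambda M_k(f_t)\ge0$ and the *age*
$$e_t=\max\{\log_\lambda f_t(1|h): h\text{ is a register}\}.$$
By (1), $e_{t+1}\le e_t+1$.

**Lemma 2.** *The following hold in every round $t\ge2$.*

1. *If $W_t\ge2\theta$, each register's only best reply is $1$. If $W_t\le\theta/2$, it is $0$.*
2. *If $\max\{\mu_t,S_{t-1}\}>B$, the alarm's only best reply is $1$.*
3. *If $X_t\le\theta$, each worker's only best reply is $0$.*
4. *The clock's best replies minimize $\tilde M_k$, where $\tilde M_0=M_0(1-\beta P_{f_t}[S\ge1])$ and $\tilde M_k=M_k$ for $k\ne0$. Every best reply $k$ satisfies $s_t(k)\ge\max_j s_t(j)-1/4$.*

*Proof:* Parts 1 and 3 follow from (5), because $f_t$ is fully mixed.

In part 2, we have $\mu_t\ge\varepsilon S_{t-1}$, so $\mu_t>\varepsilon B$. Then
$$P_{f_t}[S<d]\le2^dE_{f_t}[2^{-S}]\le2^d\exp(-\mu_t/2)\le\beta,$$
and $D_w>0$.

Part 4 follows from (3) and $1-\beta\ge(1-\varepsilon)^{1/4}\ge\lambda^{1/4}$. ∎

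**Definition 1.** A round is an *alarm round* if $w_t=1$. It is a *reset* if all ten registers play $1$. It is *critical* if $1$ is the only best reply of every worker.

After a reset in round $t$, we have
$$e_{t+1}\le e^*:=\lceil\ln\varepsilon/\ln(1-\varepsilon)\rceil.$$

**Lemma 3.** *There is a constant $\eta_0$ such that round $t$ is critical whenever, for some $\eta\ge\eta_0$,*
$$x_{t-1}=0,\qquad e_t\le\eta,\qquad \mu_t\le\lambda^{\eta/6}.\tag{7}$$
*If round $t$ is critical, then with probability at least $1-\pi/3$ given $\mathcal F_{t-1}$, the alarm's only best reply is $1$ in each of the rounds $t+1,\dots,t+J$.*

*Proof:* Under (7), the belief $f_t$ has $X-\theta\ge\varepsilon/2$ and $YM_0\ge\lambda^{4\eta}$. For large $\eta$, it also has $P_{f_t}[S^{-i}=0]\ge1-\mu_t\ge1/2$. By (6), $r_i\le\lambda^{5\eta}$. Therefore
$$D_i\ge\lambda^{4\eta}\big(\delta\kappa\beta\varepsilon/4-(1-\varepsilon)^\eta\big),$$
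which is positive for large $\eta$.

For the second assertion, say that a *rush* occurs if more than $B$ workers are awake in round $t$ and asleep in the next $J$ rounds. By (2), this has probability at least $1-\pi/3$. Those workers play $1$ throughout, so Lemma 2(2) applies. ∎

The rush event is independent of the rounds from $t$ on in which the alarm is awake.

### C. Recurrence of the Alarm

The next lemma says that, with high probability, the alarm returns within a time proportional to the age. Its proof uses the fact that, between alarms, the scores evolve like the cumulative payoffs of full-memory FP in an unstable rock–paper–scissors game. The geometric growth of phases in such games is classical [4], [5]. Here it must also withstand inertia and counters that are slow to return to $0$.

**Lemma 4.** *There is an integer constant $K\ge e^*$ with the following property. Let $\tau$ be a finite stopping time, and let $R\ge K$ be an integer with $e_{\tau+1}\le R$. With probability at least $1-\pi$ given $\mathcal F_\tau$, the next $(\Gamma-1)R$ rounds contain an alarm round and a later reset.*

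*Proof:* Renumber the rounds so that $\tau+1$ becomes $R$. Then $e_t\le t$ for all $t\ge R$. Let $\nu$ be the first alarm round from $R$ on, and put $L=\lceil R^{1/4}\rceil$. We take $K$ large enough for all estimates below that require large $R$. In particular, $(1-\varepsilon)^L\le\theta/2$ and $8L\le R$.

Consider three events.

- (a) The clock and the alarm are each awake at least once in every $L$ consecutive rounds of $[R,\Gamma R]$.
- (b) Each register plays $1$ in fewer than $L$ rounds of $[R+L,\nu)$.
- (c) For every $t\in[R,\Gamma R]$ with $S_{t-1}\le B$, each worker who played $1$ in round $t-1$ is awake at least once in $[t,t+L)$.

On $[R+L,\nu)$ we have $W_t\le\theta/2$. A register can therefore play $1$ there only if it has been asleep at all its visits since round $R+L$. Whether it is reached in a round is independent of whether it is awake in that round. So (b) fails with probability at most $10(1-\varepsilon)^L$. By a union bound, one of (a)–(c) fails with probability at most
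$$(2\Gamma R+10+B\Gamma R)(1-\varepsilon)^L\le\pi/3.$$

Assume (a)–(c) and $\nu>3751R$. We will find a critical round in $[2R,3751R]$. In this interval the gate plays $0$, and no counter changes its move from $0$ to $1$.

A *$k$-phase* is a maximal interval of rounds, from $2R$ on, in which $x_t=k$. Call a round *clean* if no counter plays $1$. By (b), at most $9L$ rounds of $[2R,3751R]$ are not clean, and each of them is among the first $L$ rounds of its phase. In a clean round of a $k$-phase,
$$\big(s(k-1),\,s(k),\,s(k+1)\big)\text{ increases by }(0,2,3).\tag{8}$$

*Claim 1: For each $t\in[2R,750R]$, the clock changes its move in $(t,5t]$.*

Suppose that it plays $k$ throughout $[t,5t]$. In round $t+L$,
$$s(k)-s(k+1)\le s(k)\le3(t+L)+\log_\lambda\tfrac12\le3t+4L.$$
By (8), this difference then falls by one per round. So $k$ is not a best reply from round $4t+5L+1$ on. Since $4t+6L\le5t$, this contradicts (a).

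All phases considered below start by round $750R$. By Claim 1, they end before round $3750R$.

*Claim 2: Suppose that the last $\ell\ge1$ rounds of a $k$-phase are clean, and that $k$ is a best reply in the first of them. Then the next phase is a $(k+1)$-phase. If it starts by round $750R$, its length is at least $2\ell$.*

Let $t'$ be the first round of the next phase. By (8) and Lemma 2(4),
$$s_{t'}(k)-s_{t'}(k-1)\ge2\ell-\tfrac14.$$
So the new move is not $k-1$. It is therefore $k+1$, and
$$s_{t'}(k+1)\ge s_{t'}(k)-\tfrac14\ge s_{t'}(k-1)+2\ell-\tfrac12.$$

The counters $c_{k+1,j}$ played $0$ in round $t'-1$, and they keep that move. Hence, in each round of the new phase, $s(k+1)$ rises by exactly $2$, $s(k)$ is constant, and $s(k-1)$ rises by at most $3$. It follows that $k+1$ is the only best reply in rounds $t'+1,\dots,t'+2\ell-1$.

*Claim 3: Some phase of length at least $8L$ starts at a round $\sigma_0\le3R$.*

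Otherwise, at least $R/(8L)$ phases start in $[2R,3R]$, and all are shorter than $8L$. Except for the first phase and at most $9L$ others, each of them is entirely clean and begins with a best reply. By Claim 2, such a phase is followed by a longer one, so fewer than $8L$ of them can occur in a row. This gives
$$R/(8L)\le8L(9L+2),$$
which is false for large $R$.

*Claim 4: Some round in $[2R,3751R]$ is critical.*

Consider a phase of length $\ell\ge8L$ that starts at $\sigma$. By (a), the clock is awake in some round of $[\sigma+L,\sigma+2L)$, and so plays a best reply there. By Claim 2, the next phase has length at least $2(\ell-2L)\ge3\ell/2$.

Thus, from $\sigma_0$ on, the phases follow the cyclic order of $\mathbb Z_3$ and grow by a factor of at least $3/2$. Summing the geometric series shows that a phase starting at $\sigma$ has length at least $(\sigma-\sigma_0)/2$.

By Claim 1, the first three phases that start after round $6R$ all start by round $750R$. One of them is a $2$-phase $[\sigma,\sigma')$. Its length $\ell$ is at least $\sigma/4$, so
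$$\ell\ge\sigma'/5,\qquad 6R<\sigma'\le3750R,\qquad x_{\sigma'}=0.$$

For $t\in[\sigma+L,\sigma']$ we have $X_t\le\theta$, so every worker's only best reply is $0$. By (a), the alarm is awake in some round $t_1\in[\sigma+L,\sigma+2L)$. It plays $0$ there, so $\mu_{t_1}\le B$ and $S_{t_1-1}\le B$ by Lemma 2(2).

Hence $S_t\le B$ and $\mu_t\le B$ on $[t_1,\sigma']$. By (c), $S_t=0$ on $[\sigma+3L,\sigma']$. For large $R$,
$$\mu_{\sigma'+1}\le B\lambda^{\ell-3L}\le\lambda^{(\sigma'+1)/6}.$$
So (7) holds with $t=\eta=\sigma'+1$, which proves Claim 4.

We have shown that, except with probability $\pi/3$, an alarm round or a critical round occurs by round $3751R$. By Lemma 3, the first critical round is followed by an alarm round within $T$ rounds, except with probability $\pi/3+(1-\varepsilon)^T$.

Finally, $W_t\ge\varepsilon^{2T}=2\theta$ on $(\nu,\nu+2T]$. Except with probability $10(1-\varepsilon)^T$, the gate is awake at some time in the first half of this interval, and each counter is awake at some time in the second half. In that case round $\nu+2T$ is a reset.

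The failure probabilities sum to at most $\pi$, and $3751R+3T<\Gamma R$ for large $R$. ∎

### D. Duration of the Alarm

Call round $t$ an *onset* if $w_{t-1}=0$ and $w_t=1$.

**Lemma 5.** *There is a constant $q>0$ such that, almost surely, the onsets have upper density at most $2/(qJ)$.*

*Proof:* Choose an integer constant $T_1$ with $(1-\varepsilon)^{T_1}\le\theta/2$, and note that $\theta/2<0.1$. Choose an integer constant $T_2\ge\max\{2T_1,e^*,\eta_0\}$ with $B(1-\varepsilon)^{2T_2/3}\le1$.

Let $t_0$ be an onset. We prescribe three successive events that make the next run of alarm rounds long.

*First event.* In the $2T_1$ rounds after $t_0$, the alarm is asleep, and the clock and all registers are awake. This has probability at least $\varepsilon^{24T_1}$.

Let $t_1>t_0+2T_1$ be the first round after $t_0$ with $w_t=0$. If there is none, there are no further onsets, so suppose that $t_1$ is finite.

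On $(t_0,t_1]$ we have $W_t\ge\varepsilon\ge2\theta$, so every round there is a reset. On $(t_0+T_1,t_1]$, every register has $f_t(1|h)\ge0.9$, and
$$\tilde M_0\ge(1-\beta)\,0.9^3>\tfrac12\ge M_1.$$
The clock therefore avoids $0$ throughout this interval, and $X_{t_1}\le\theta$. The alarm switches to $0$ in round $t_1$, so parts 2 and 3 of Lemma 2 give $S_{t_1}\le B$ and $\mu_{t_1+1}\le B$.

*Second event.* Put $t_2=t_1+T_2$, and require the following.

- Each worker who played $1$ in round $t_1$ is awake in round $t_1+1$.
- The counter $c_{0,1}$ is awake throughout $(t_1,t_2]$.
- The alarm and the other nine registers are asleep throughout $(t_1,t_2]$.
- The clock is asleep on $(t_1,t_2)$ and awake in round $t_2$.

Given $\mathcal F_{t_1}$, this has probability at least $\varepsilon^{12T_2+B}$.

On $(t_1,t_2]$ we then have $w_t=0$, $y_t=1$, $X_t\le\theta$ and $S_t=0$. The counter $c_{0,1}$ plays $0$ from round $t_1+T_1$ on, while the other counters play $1$. In round $t_2$, therefore,
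$$M_0\le0.1<0.9^3/2\le\min\{M_1,M_2\},$$
and so $x_{t_2}=0$. Moreover,
$$e_{t_2+1}\le e^*+T_2\le2T_2,\qquad \mu_{t_2+1}\le B\lambda^{T_2}\le\lambda^{T_2/3}.$$
By Lemma 3 with $\eta=2T_2$, round $t_2+1$ is critical.

*Third event.* A rush occurs in round $t_2+1$, and the alarm is awake in round $t_2+2$. This has conditional probability at least $\varepsilon/2$. It makes the next run of alarm rounds last at least $J$ rounds.

Let $o_1<o_2<\cdots$ be the onsets, with $o_i=\infty$ if there are fewer than $i$. On $\{o_i<\infty\}$ we have proved
$$\Pr[o_{i+2}\ge o_i+J\mid\mathcal F_{o_i}]\ge q:=\tfrac12\varepsilon^{24T_1+12T_2+B+1}.$$
Applying the strong law to these events for even $i$ gives $\liminf_m o_{2m}/m\ge qJ$ almost surely. This proves the lemma. ∎

*Proof of Theorem 2:* Part 1 is Lemma 1. For part 2, put $\tau_0=1$. Let $\tau_{i+1}$ be the first reset $t>\tau_i$ such that $(\tau_i,t]$ contains an alarm round. Call $(\tau_i,\tau_{i+1}]$ a *block*, and let $\ell_i$ be its length.

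For $i\ge1$ we have $e_{\tau_i+1}\le K$. Since the age grows by at most one per round, Lemma 4 applies successively with $\tau=\tau_i+K\Gamma^j-K$ and $R=K\Gamma^j$, for $j=0,1,\dots$. Hence
$$\Pr[\ell_i>K\Gamma^j\mid\mathcal F_{\tau_i}]\le\Gamma^{-5j}.$$
The same argument, with $\max\{K,\lceil e_2\rceil\}$ in place of $K$, shows that $\tau_1$ is almost surely finite.

It follows that $E[\ell_i^4\mid\mathcal F_{\tau_i}]\le C$ for a constant $C$ and all $i\ge1$. By the strong law, almost surely,
$$\limsup_{m\to\infty}\frac1m\sum_{i=1}^m\ell_i^2\le C.$$
At most $t$ blocks meet $[1,t]$. So, for any $N$, the blocks longer than $N$ cover a set of upper density at most $C/N$.

Every block contains an alarm round. A block that also contains a round with $w_t=0$ must therefore contain a change of $w_t$. By Lemma 5, these changes have upper density at most $4/(qJ)$. Thus the rounds with $w_t=0$ have upper density at most
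$$\frac CN+\frac{4N}{qJ}.$$
Neither $C$ nor $q$ depends on $J$ or $n$. Take $N=\lceil4C/\varepsilon\rceil$ and $J\ge\max\{T,16N/(q\varepsilon)\}$. The density is then at most $\varepsilon/2$, and (4) gives the bound on the realized payoffs.

For the believed payoffs, (4) gives $u(f_t)\le\varepsilon/2+1-W_t$. By (1), the sum
$$\sum_{s\le t}(w_s-W_s)=(W_{t+1}-W_1)/\rho$$
is bounded. The second bound follows. ∎

**Remark 2.** A small perturbation of the payoffs does not remove the loss over a given horizon. Let $v:Z\to\mathbb R$ be injective, so that $u+\zeta v$ has distinct values for small $\zeta>0$. Fix parameters and initial conditions as in Theorem 2, and run the process of [13] for $u+\zeta v$, using a fixed order to choose among new best replies.

Only finitely many beliefs can arise by round $t$. For small $\zeta$, the best replies at each of them are exactly the $v$-best among the $u$-best replies. Up to round $t$, the process therefore coincides with the process for $G_\varepsilon$ under one fixed tie-breaking rule. By Theorem 2 and Fatou's lemma, for every large $t$, the expected average payoff through round $t$ is at most $2\varepsilon$ once $\zeta$ is small enough.

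### E. What Survives Without Distinct Payoffs

The following statement adapts the repeat-and-deviate argument of [13].

**Proposition 1.** *Consider any game of Section II, with any parameters and initial conditions, and let $\zeta\in(0,1)$. Almost surely, the rounds in which*
$$\max_hV_{f_t}(h)\le\zeta\qquad\text{and}\qquad P_{f_t}[z_t]\ge1-\zeta$$
*have positive lower density.*

*Proof:* Choose $m$ with $|H|\lambda^m\le\zeta/3$. A *pause* consists of $m$ rounds in which every information set is asleep. Starting after any history, we alternate pauses with single revisions, and we mark every information set reached during a pause. At the end of each pause, the belief at every marked set gives probability at least $1-\lambda^m$ to the current move there.

Let $z$ be the terminal node repeated in a pause, and $f$ the resulting belief. Then $P_f[z]\ge1-\zeta/3$. Every $h$ off the path to $z$ has $V_f(h)\le P_f[h]\le\zeta/3$.

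If all gaps are at most $\zeta$, keep every set asleep for one more round and stop. That round has the required properties.

Otherwise, wake only one set $h$ with $V_f(h)>\zeta$. It lies on the path, so it chooses a best reply $a$, leading to a node $z'$. If every set on the path to $z'$ is marked, then
$$u(z')\ge u(a,f^{-h})-\zeta/3>u(f)+2\zeta/3>u(z).$$
If not, the next pause marks a new set.

The procedure therefore stops after at most $(|H|+1)|Z|$ pauses. Its length is bounded above, and its probability is bounded below, uniformly over histories. The strong law completes the proof. ∎

Consider any game with one information set per player whose equilibria all pay $1$. By compactness, when $\zeta$ is small, the rounds in Proposition 1 have $u(f_t)\ge1/2$ and $u(z_t)\ge1/2$. Both long-run averages are then positive, so the bound $\varepsilon$ in Theorem 2 cannot be improved to zero.

## V. CONCLUSIONS AND FUTURE WORKS

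The distinct-payoff hypothesis of [13] cannot be dropped, even if one asks only that the beliefs approach the equilibrium set. Without it, optimality gaps are still small in a positive fraction of the rounds. However, no positive share of the equilibrium payoff is guaranteed uniformly over games, even when every equilibrium is optimal.

The game $G_\varepsilon$ has a very large number of players, which we have not tried to reduce. We do not know whether Theorem 2 holds with a number of players independent of $\varepsilon$, or whether Theorem 1 has a two-player counterpart.

## REFERENCES

[1] G. W. Brown, "Iterative solution of games by fictitious play," in *Activity Analysis of Production and Allocation*, Wiley, 1951.

[2] J. Robinson, "An iterative method of solving a game," *Annals of Mathematics*, vol. 54, 1951.

[3] D. Monderer and L. S. Shapley, "Fictitious play property for games with identical interests," *Journal of Economic Theory*, vol. 68, 1996.

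[4] L. S. Shapley, "Some topics in two-person games," in *Advances in Game Theory*, Princeton University Press, 1964.

[5] A. Gaunersdorfer and J. Hofbauer, "Fictitious play, Shapley polygons, and the replicator equation," *Games and Economic Behavior*, vol. 11, 1995.

[6] D. P. Foster and H. P. Young, "On the nonconvergence of fictitious play in coordination games," *Games and Economic Behavior*, vol. 25, 1998.

[7] D. Fudenberg and D. M. Kreps, "Learning mixed equilibria," *Games and Economic Behavior*, vol. 5, 1993.

[8] H. P. Young, *Strategic Learning and Its Limits*, Oxford University Press, 2004.

[9] J. R. Marden, G. Arslan, and J. S. Shamma, "Joint strategy fictitious play with inertia for potential games," *IEEE Transactions on Automatic Control*, vol. 54, 2009.

[10] S. Aydın and C. Eksin, "Decentralized inertial best-response with voluntary and limited communication in random communication networks," arXiv:2106.07079, 2021.

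[11] D. Fudenberg and D. M. Kreps, "Learning in extensive-form games I. Self-confirming equilibria," *Games and Economic Behavior*, vol. 8, 1995.

[12] E. Hendon, H. J. Jacobsen, and B. Sloth, "Fictitious play in extensive form games," *Games and Economic Behavior*, vol. 15, 1996.

[13] J. Castiglione and G. Arslan, "Fictitious play in extensive-form games of imperfect information," arXiv preprint, April 2025.

[14] I. Panageas, N. Patris, S. Skoulakis, and V. Cevher, "Exponential lower bounds for fictitious play in potential games," arXiv:2310.02387, 2023.

[15] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm, "(Doubly) exponential lower bounds for follow the regularized leader in potential games," arXiv:2601.23248, 2026.

[16] D. Monderer and A. Sela, "A 2×2 game without the fictitious play property," *Games and Economic Behavior*, vol. 14, 1996.

[17] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.
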